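\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\Q}{\mathsf Q}
\newcommand{\F}{\mathcal F}
\newcommand{\tc}{t_{\rm cov}}
\newcommand{\thit}{t_{\rm hit}}

\begin{document}

\title[Chaining and measure for cover times]{Chaining and measure for cover times without reversibility: sharp asymptotics when $\tc\gg\thit\log\log N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a majorizing-measure formula, with leading constant one, for the cover time of an irreducible Markov chain on $N$ states. The chain need not be reversible. The measure determines a family of Poisson observations of the path, and relative entropy on these observations takes the place of a family of distances. The formula is asymptotically exact when $\tc/(\thit\log\log N)\to\infty$, and an example shows that it can fail without this condition. Under the same condition, a deterministic polynomial-time recursion computes the cover time up to a factor $1+o(1)$. The results extend, with the same additive error, to the time needed for all local times to exceed prescribed levels.
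\end{abstract}

\maketitle

\section{Introduction and main results}

Let $(X_t)$ be an irreducible continuous-time Markov chain on a set $V$ of $N\ge16$ states, with stationary law $\pi$. For $x\in V$ and $\ell\in[0,\infty)^V$, set
\[
L_t^x:=\frac1{\pi(x)}\int_0^t\mathbf 1_{\{X_s=x\}}\,ds,
\qquad
\tau_\ell:=\inf\{t:L^x_t>\ell_x\text{ for all }x\in V\}.
\]
Then $\tc:=\max_z\E_z\tau_0$ is the cover time. A discrete-time chain has the same cover time as its unit-rate continuous-time version. Write $H(x,y)$ for the mean hitting time of $y$ from $x$, and put $\thit:=\max H$ and $d(x,y):=H(x,y)+H(y,x)$.

Matthews \cite{Mat} proved that $\thit\le\tc\le(1+\log N)\thit$. For reversible chains, Kahn, Kim, Lov\'asz and Vu \cite{KKLV} determined $\tc$ up to a factor $(\log\log N)^2$. Ding, Lee and Peres \cite{DLP} then showed that $\tc$ is of the order of $\gamma_2(V,\sqrt d)^2$, where $\gamma_2$ is Talagrand's functional \cite{Tal}. Ding \cite{Ding} and Zhai \cite{Zhai} identified the leading constant when $\thit=o(\tc)$, in terms of the Gaussian free field. With Meka's algorithm \cite{Meka}, this gives a deterministic approximation scheme in that range. For trees see \cite{FZ}.

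The results of \cite{DLP,Ding,Zhai} rest on an isomorphism theorem which needs reversibility. The upper bound by $\gamma_2^2$ holds in general \cite{Leh}, but the lower bound does not. On the directed cycle, $\tc$ is of order $N$ and $\gamma_2^2$ is of order $N\log N$. The published estimates known to us determine the cover time of a general chain only up to a factor of order $\log N$.

Our starting point is the work of Hu, Wang and Wu \cite{HWW}. They separate chaining from the law of the process. Given a suitable family of distances, they compare a measure functional, a dual functional and a finite recursion, up to constant factors. We carry out this plan for the local times of a Markov chain, with a family of $\sigma$-fields in place of the distances. The three quantities then give the cover time to leading order, provided $\tc\gg\thit\log\log N$. The theorems of \cite{HWW} are not used in the proofs.

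We now define the functionals. Choose the unit of time so that
\[
\max_{x,y}d(x,y)=1 .
\]
Then $1/2\le\thit\le1$. Attach to each state $z$ an independent Poisson process of unit intensity in $(0,\infty)^2$. Read the first coordinate of a point as the local time at $z$ at which it occurs, and the second as its \emph{label}. Fix $o\in V$. A \emph{block} is the path from $o$, together with these points, stopped at the first point at $o$ with label at most $1$. Let $\PP$ be the law of a block and $L^x$ its local time at $x$.

For a measure $m$ on $V$, a point at $z$ is \emph{observed} if its label is at most $m(z)$. Let $\F(m)$ be generated by the ordered list of the states and labels of the observed points of the block. The times are not recorded. Note that $\F(m)\subset\F(m')$ if $m\le m'$. For a law $\Q$ on blocks, let $h(\Q)$ be its relative entropy with respect to $\PP$, and let $h(\Q;m)$ be the relative entropy of the restrictions to $\F(m)$.

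\begin{definition}\label{def:I}
Fix $\ell$ and $\delta>0$, and let $\mu$ be a probability measure on $V$. We denote by $I_{\mu,\delta}(x)$ the supremum of the numbers $K>0$ for which some law $\Q$ satisfies
\begin{equation}\label{eq:I}
\E_\Q L^x\le\frac{\ell_x}K,\qquad
h(\Q)\le\delta+\frac{\log N}K,\qquad
h(\Q;\lambda\mu)\le\delta+\frac{\log\lambda}K\quad(\lambda\ge1).
\end{equation}
Here $\sup\varnothing=0$.
\end{definition}

For the cover time, the first condition says that $\Q$ avoids $x$. The last says that, at sampling rate $\lambda$, about $\log\lambda$ units of entropy may be spent on $K$ blocks. Put
\[
\mathcal M_\delta:=\inf_\mu\max_{x\in V}I_{\mu,\delta}(x).
\]
For non-empty $U\subset V$, let $\nu_U:=\frac12(\mathrm{Unif}(U)+\mathbf 1_o)$, where $\mathbf 1_o$ is the unit mass at $o$. Let $\mathcal S_\delta$ be the supremum of the numbers $K$ such that, for some $U$, at least half of the points $x\in U$ satisfy $I_{\nu_U,\delta}(x)>K$.

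Throughout, $C$ and $c$ are positive universal constants which may change from line to line, and $\delta_0$ is a sufficiently small universal constant.

\begin{theorem}\label{m-1}
Let $0<\delta\le\delta_0$, $\ell\in[0,\infty)^V$ and $z\in V$. Both $\Gamma=\mathcal M_\delta$ and $\Gamma=\mathcal S_\delta$ satisfy
\begin{equation}\label{eq:main}
|\E_z\tau_\ell-\Gamma|\le C\sqrt\delta\,\E_z\tau_\ell+C\delta^{-12}\log\log N .
\end{equation}
\end{theorem}

\begin{theorem}\label{m-2}
There is a deterministic algorithm which, given rational transition rates, rational levels $\ell$ and a rational $\delta\in(0,\delta_0]$, computes a number $\Gamma$ satisfying \eqref{eq:main}. Its running time is bounded by a fixed polynomial in the length of the input.
\end{theorem}

We state the main consequence in arbitrary units of time.

\begin{corollary}\label{cor}
There is a deterministic polynomial-time algorithm whose output $\Gamma$ satisfies
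\[
\Bigl|\frac{\Gamma}{\tc}-1\Bigr|\le C\Bigl(\frac{\thit\log\log N}{\tc}\Bigr)^{1/25}
\]
for every irreducible chain with rational rates and $\tc\ge C\thit\log\log N$.
\end{corollary}

We do not obtain sharp asymptotics when $\tc=O(\thit\log\log N)$. In the reversible case our hypothesis is thus stronger than that of \cite{Zhai}. Section~\ref{5} shows that the term $\log\log N$ cannot be removed from Theorem~\ref{m-1}. We do not know whether it can be removed from Theorem~\ref{m-2}.

Several ideas below have earlier sources. The dual recursion is of the type used for the generalized random energy model, where a similar duality with nested entropy constraints appears in \cite{BK}. Lemma~\ref{lem:partition} adapts the entropy method for harmonic functions \cite{KV,BDKY}. Multiscale second moments for cover times go back to \cite{DPRZ}, and Lemma~\ref{lem:conc} is a quantitative form of the concentration found by Aldous \cite{Ald}.

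Section~\ref{2} introduces the recursion. Section~\ref{3} constructs partitions and proves the upper bound. Section~\ref{4} proves the lower bound and Theorem~\ref{m-1}. The example is in Section~\ref{5} and the algorithm in Section~\ref{6}.

\section{Classical results and a dual recursion}\label{2}

\subsection{Blocks}
Let $G(z,x)$ be the mean local time at $x$ of the chain started at $z$ and stopped at the end of the current block. By the occupation identities in \cite[Chapter 2]{AF},
\[
G(z,x)=1+H(z,o)+H(o,x)-H(z,x).
\]
Hence $G(z,x)\le G(x,x)\in[1,2]$, and
\begin{equation}\label{eq:block}
\E L^x=1,\qquad \PP(L^x>t)=\frac{e^{-t/G(x,x)}}{G(x,x)},\qquad \PP(0<L^x\le t)\le t .
\end{equation}

Let $\omega_1,\omega_2,\ldots$ be independent blocks. Their concatenation is the chain started at $o$. Let $\mathcal N$ be the first $k$ such that $\sum_{i\le k}L^x(\omega_i)>\ell_x$ for all $x$, and put $v:=\E\mathcal N$. A block has mean duration $1$, and from any state the mean time to the end of a block is at most $2$. Wald's identity and $\thit\le1$ give $|\E_z\tau_\ell-v|\le3$. It is therefore enough to estimate $v$.

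If $\ell_o=0$, the requirement at $o$ is met at once, and we leave the point $x=o$ out of the estimates below.

\begin{lemma}\label{lem:conc}
For integers $k\ge1$ and $0<\theta<1/2$,
\[
v\,\PP(\mathcal N\le k)\le k,\qquad
\PP(\mathcal N>k)\le\exp\bigl(\theta v-(\theta-2\theta^2)k\bigr).
\]
\end{lemma}

\begin{proof}
For the first bound, make independent attempts with $k$ blocks each.

For the second, let $v(a)$ be the mean number of further blocks needed when the vector of local times already collected is $a$. Suppose that $v(a)>0$. Along the next block put $A_t:=v(a)-v(a+L_t)$. This process is non-decreasing. It is left-continuous, because the requirements are strict inequalities. Its final value $A$ has mean $1$.

From any stopping time, the mean remaining increase of $A_t$ is at most $2$. Indeed, if the current state is $z$, a copy of the rest of the block can be obtained by running fresh blocks until one visits $z$. By \eqref{eq:block} this takes at most two blocks on average.

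Applying this at $\inf\{t:A_t>s\}$ gives $\E(A-s)_+\le2\PP(A>s)$. Integration in $s$ gives $\E A^2\le4$, so $\E e^{-\theta A}\le1-\theta+2\theta^2$. The values of $A$ for successive blocks have sum at most $v$. Iterating over $k$ blocks on the event $\{\mathcal N>k\}$ proves the bound.
\end{proof}

\subsection{Observations}
Fix $\delta\le\delta_0$, a probability measure $\nu$ with $\nu(o)\ge1/3$, and a number
\[
K\ge K_0:=\delta^{-12}\log\log N .
\]
Put $\lambda_1:=e^{\delta^2K}$ and $\lambda_{n+1}:=\lambda_n^{1+\delta}$. Let $J\ge1$ be the first index with $\lambda_J\ge N^2$. For any fixed $C$ and sufficiently small $\delta_0$,
\begin{equation}\label{eq:large}
(K\log N)^{C/\delta}\le\lambda_1^{\delta^2}=e^{\delta^4K}.
\end{equation}
Also $J\le C\delta^{-1}\log\log N$ and $\log\lambda_{J+1}\le8\log N+2\delta^2K$. We use these bounds freely to absorb lower-order factors.

Let $\F_0$ be trivial, let $\F_n:=\F(\lambda_n\nu)$ for $1\le n\le J$, and let $\F_{J+1}$ be the full $\sigma$-field. Write $h_n(\Q)$ for the relative entropy on $\F_n$, and put
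\[
\beta_n:=\delta+K^{-1}\log(\lambda_n\wedge N),\qquad1\le n\le J+1 .
\]

The points observed by $\lambda_n\nu$ will be called $n$-points. The end of a block is always one of them. They cut the block into \emph{$n$-segments}, whose mean number is $\lambda_n$. The \emph{type} of a segment is the pair $e=(z,w)$ of its initial and final states. Given $\F_n$, the $n$-segments are independent, with laws depending only on their types. In the concatenated chain, each $(n+1)$-point is an $n$-point with probability $r_n:=\lambda_n^{-\delta}$, independently of the path and of the other points.

Let $u_n(z,x)$ be the mean local time at $x$, starting from $z$, before the next $n$-point. Set
\[
R_n(x,w):=\lambda_n\nu(w)u_n(x,w),\quad
\widehat R_n(x,z):=\lambda_n\nu(z)u_n(z,x),\quad
\kappa_n(x):=u_n(x,x).
\]
The states of successive $n$-points form a Markov chain with kernel $R_n$ and stationary law $\nu$. Its time reversal has kernel $\widehat R_n$.

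Let $q_n(e)$ be the mean number of $n$-segments of type $e$ in a block, and let $p_n^x(e)$ be the probability that such a segment visits $x$. By the strong Markov property,
\begin{equation}\label{eq:hit}
q_n(z,w)\,p_n^x(z,w)=\frac{\widehat R_n(x,z)R_n(x,w)}{\kappa_n(x)} .
\end{equation}
Given its type and a visit to $x$, the local time of the segment at $x$ is exponential with mean $\kappa_n(x)$.

By \eqref{eq:hit}, the mean number of $n$-segments visiting $x$ is $1/\kappa_n(x)$. An $(n+1)$-segment visiting $x$ ends at an $n$-point with probability $r_n$. Consequently,
\begin{equation}\label{eq:kappa}
\kappa_{n+1}(x)\ge r_n\kappa_n(x).
\end{equation}

\subsection{The recursion}
Put $\Phi^x:=KL^x/\ell_x$, with $0/0=0$, and define
\[
\Psi(x):=\inf_\Q\max\Bigl\{\E_\Q\Phi^x,\ \max_{1\le n\le J+1}\frac{h_n(\Q)}{\beta_n}\Bigr\}.
\]
The conditions \eqref{eq:I} become weaker as $K$ decreases, so
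\begin{equation}\label{eq:IPsi}
I_{\nu,\delta}(x)>K\quad\Longrightarrow\quad\Psi(x)\le1 .
\end{equation}

Take parameters $b_1\ge\cdots\ge b_{J+1}>0$ and $s>0$, and put $b_{J+2}:=0$. Define
\begin{equation}\label{eq:rec}
F^x_{J+1}:=s\Phi^x,\qquad
F^x_{n-1}:=-b_n\log\E\bigl[e^{-F_n^x/b_n}\mid\F_{n-1}\bigr].
\end{equation}
Gibbs' variational principle and the chain rule for relative entropy give
\begin{equation}\label{eq:gibbs}
F_0^x=\min_\Q\Bigl\{s\E_\Q\Phi^x+\sum_{n=1}^{J+1}(b_n-b_{n+1})h_n(\Q)\Bigr\}.
\end{equation}
The minimizer $\Q_x$ has density
\[
\rho_n^x:=\exp\sum_{j\le n}(F^x_{j-1}-F^x_j)/b_j
\]
on $\F_n$, where $\rho_n^x=0$ if one of the $F_j^x$ is infinite. Since $h_n\ge h_{n-1}$, the number $F_0^x$ is non-decreasing in each parameter.

The segments are conditionally independent. Hence, for $1\le n\le J$, we have $F_n^x=\sum f_n^x(e)$, where the sum is over the $n$-segments of the block and $f_n^x\ge0$. Explicitly,
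\begin{equation}\label{eq:last}
e^{-f_J^x/b_{J+1}}=1-p_J^x+\frac{p_J^x}{1+sK\kappa_J(x)/(\ell_xb_{J+1})}.
\end{equation}
If $S_n$ is the matrix with entries $R_n(e)e^{-f_n^x(e)/b_n}$, then for $n<J$,
\begin{equation}\label{eq:matrix}
R_n(e)\,e^{-f_n^x(e)/b_{n+1}}=r_n\bigl[(\mathrm{Id}-(1-r_n)S_{n+1})^{-1}S_{n+1}\bigr](e).
\end{equation}
Finally, with $r_0:=1/(\lambda_1\nu(o))$ and $\Pi:=\mathrm{Id}-r_0\operatorname{diag}(\mathbf 1_o)$,
\begin{equation}\label{eq:first}
e^{-F_0^x/b_1}=r_0\bigl[(\mathrm{Id}-S_1\Pi)^{-1}S_1\bigr](o,o).
\end{equation}
In particular, $F_0^x$ is a smooth function of the parameters. Backward induction, using $b_n\ge b_{n+1}$, shows that
\begin{equation}\label{eq:marks}
1-e^{-f_n^x/b_n}\le1-e^{-f_n^x/b_{n+1}}\le p_n^x .
\end{equation}

Define the \emph{cost} of the parameters to be $s+\sum_n(b_n-b_{n+1})\beta_n$. By \eqref{eq:gibbs}, $F_0^x$ is at most the cost times $\Psi(x)$. Put
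\[
M:=\delta^{-5},\qquad\bar b_n:=\delta^{-7}/\log\lambda_n .
\]
Call $(b,s)$ \emph{admissible} if $b_n\ge\bar b_n$ for $n\le J+1$, $s\ge\delta$, and the cost is at most $1+4\delta$. In that case
\begin{equation}\label{eq:adm}
b_1\le2/\delta,\qquad e^{M/b_n}\le\lambda_n^{\delta^2}.
\end{equation}

\begin{lemma}\label{lem:dual}
For every $x$ there are admissible parameters of cost at most $1+2\delta$ such that
\[
\Psi(x)\le\max\Bigl\{\E_{\Q_x}\Phi^x,\ \max_n\frac{h_n(\Q_x)}{\beta_n}\Bigr\}\le F_0^x\le(1+2\delta)\Psi(x).
\]
\end{lemma}

\begin{proof}
The cost of $(\bar b,\delta)$ is at most $\delta+(2\delta^{-8}+J\delta^{-6})/K\le2\delta$. For a probability vector $(w_0,\ldots,w_{J+1})$, put
\[
s=\delta+w_0,\qquad b_n=\bar b_n+\sum_{j\ge n}w_j/\beta_j .
\]
These parameters have cost at most $1+2\delta$. Choose $w$ to maximize $F_0^x$. By \eqref{eq:gibbs} and smoothness, the partial derivatives of $F_0^x$ in $w$ are $\E_{\Q_x}\Phi^x$ and the numbers $h_n(\Q_x)/\beta_n$. At a maximum, each of them is at most their $w$-average. By \eqref{eq:gibbs}, that average is at most $F_0^x$.
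\end{proof}

Rounding these parameters up to integer powers of $1+\delta$ keeps them admissible and does not decrease $F_0^x$. A rounded vector $b$ is a monotone sequence of length $J+1$ in a set of at most $C\delta^{-1}\log(K\log N)$ values. The number of such vectors is therefore at most
\begin{equation}\label{eq:grid}
(K\log N)^{C/\delta}.
\end{equation}

\section{Partitions and the upper bound}\label{3}

\subsection{The partitions}
Write $R_n(x)$ for the row $R_n(x,\cdot)$ and $\|\cdot\|$ for the $\ell_1$ norm. Put
\[
\Delta_n(x):=2r_n+\sum_wR_{n+1}(x,w)\|R_n(w)-R_n(x)\| .
\]
Define $\widehat\Delta_n$ in the same way from the reversed kernels, and set $\eta:=\delta/50$.

\begin{lemma}\label{lem:partition}
There is a set $V^*\subset\operatorname{supp}\nu$ with $\nu(V^*)\ge9/10$ such that, for $x\in V^*$ and $1\le n\le J$,
\[
\kappa_J(x)\le\lambda_J^{-\eta},\qquad
\Delta_n(x)+\widehat\Delta_n(x)\le\lambda_n^{-\delta/3}.
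\]
For each $n\le J$ there is a partition $\mathcal A_n$ of $V^*$ into at most $\lambda_n^{1+2\delta}$ sets such that, for $x,y$ in the same set,
\begin{equation}\label{eq:close}
\|R_n(x)-R_n(y)\|+\|\widehat R_n(x)-\widehat R_n(y)\|\le200\lambda_n^{-\delta/3}.
\end{equation}
\end{lemma}

\begin{proof}
Write $R=R_n$, $R'=R_{n+1}$ and $r=r_n$, so that $R=rR'+(1-r)R'R$. Let $\mathcal H(S)$ be the $\nu$-average of the Shannon entropies of the rows of a kernel $S$. By concavity, $\mathcal H(R)\ge(1-r)\mathcal H(R'R)$. Since $\nu R'=\nu$,
\[
\sum_{x,w}\nu(x)R'(x,w)\,\mathrm{KL}\bigl(R(w)\,\big\|\,R'R(x)\bigr)
=\mathcal H(R'R)-\mathcal H(R)\le r\log N .
\]
Pinsker's inequality and $\|R'R(x)-R(x)\|\le2r$ give
\[
\sum_x\nu(x)\Delta_n(x)\le\sqrt{2r\log N}+4r .
\]
The same holds for $\widehat\Delta_n$. By Markov's inequality and \eqref{eq:large}, the bounds on $\Delta_n+\widehat\Delta_n$ hold for all $n$ outside a set of measure $1/20$. Remove also the points with $\nu(x)<1/(20N)$. The remaining points satisfy $\kappa_J(x)\le1/(\lambda_J\nu(x))\le\lambda_J^{-\eta}$.

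Say that an $(n+1)$-segment of type $(z,w)$ \emph{represents} $x$ if
\[
\|\widehat R_n(z)-\widehat R_n(x)\|+\|R_n(w)-R_n(x)\|\le100\lambda_n^{-\delta/3}.
\]
Let $x\in V^*$. By \eqref{eq:hit}, the mean local time at $x$ in segments which do not represent $x$ is at most $1/100$. Since $\PP(L^x>1/2)\ge1/3$, a block contains a segment representing $x$ with probability at least $1/4$.

Take $k=\lceil10\log N\rceil$ blocks. With positive probability, they contain at most $2k\lambda_{n+1}\le\lambda_n^{1+2\delta}$ such segments in total, and every point of $V^*$ is represented. Fix such an outcome, and partition the points according to their first representing segment.
\end{proof}

For $x\in V^*$, let $n^*(x)$ be the first $n$ with $\kappa_n(x)\le\lambda_n^{-\eta}$. Thus $n^*(x)\le J$.

The next lemma shows that the finer levels affect level $n$, up to a small error, through a single real number.

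\begin{lemma}\label{lem:rank}
Let $x\in\operatorname{supp}\nu$ and $0\le\phi\le p_{n+1}^x$. Mark each $(n+1)$-segment of type $e$ independently with probability $\phi(e)$. Let $a(e)$ be the probability that an $n$-segment of type $e$ contains a marked segment, and put $\alpha:=\sum_eq_n(e)a(e)$. Then $\alpha\le1/\kappa_n(x)$ and
\[
\sum_{z,w}\bigl|q_n(z,w)a(z,w)-\alpha\widehat R_n(x,z)R_n(x,w)\bigr|
\le\frac{\Delta_n(x)+\widehat\Delta_n(x)}{\kappa_{n+1}(x)} .
\]
\end{lemma}

\begin{proof}
The bound on $\alpha$ follows from $a\le p_n^x$. Put $k=q_na$, and let $k_1(z)$ and $k_2(w)$ be its marginals.

Consider the first marked segment within an $n$-segment, and let $w'$ be its final state. Given the past, the final state of the $n$-segment has law $r_n\mathbf 1_{w'}+(1-r_n)R_n(w')$. Bounding the first marked segments by all marked segments, and using \eqref{eq:hit}, we obtain
\begin{align*}
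\sum_{z,w}|k(z,w)-k_1(z)R_n(x,w)|
&\le\sum_{z',w'}(q_{n+1}\phi)(z',w')\bigl(2r_n+\|R_n(w')-R_n(x)\|\bigr)\\
&\le\Delta_n(x)/\kappa_{n+1}(x).
\end{align*}

Mean counts per block are $\lambda_{n+1}$ times the corresponding frequencies in the stationary chain of $(n+1)$-points. We may therefore reverse time, which gives
\[
\sum_{z,w}|k(z,w)-\widehat R_n(x,z)k_2(w)|\le\widehat\Delta_n(x)/\kappa_{n+1}(x).
\]
It follows that $\|k_1-\alpha\widehat R_n(x)\|\le\widehat\Delta_n(x)/\kappa_{n+1}(x)$. Combining this with the first estimate proves the lemma.
\end{proof}

\subsection{The chaining argument}

\begin{proposition}\label{prop:upper}
Let $K':=\lceil(1+20\delta)K\rceil$. With probability at least $1-1/\lambda_1$, every $x\in V^*$ with $\Psi(x)\ge1-2\delta$ satisfies
$\sum_{i\le K'}L^x(\omega_i)>\ell_x$.
\end{proposition}

\begin{proof}
Give each such point the rounded parameters $(b,s_x)$ from Lemma~\ref{lem:dual}. Then $F_0^x\ge1-2\delta$. Group the points according to $b$ and $n^*$. By \eqref{eq:large} and \eqref{eq:grid}, there are at most $\lambda_1^{\delta^2}$ groups. We fix one group and work only with its points.

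\smallskip\noindent\emph{Step 1. Truncation.}
Modify the recursion by replacing $f_n^x$ with $f_n^x\wedge M$ after each step, for $n=J,\ldots,1$. We keep the same notation for the modified quantities. The inequalities \eqref{eq:marks} remain true, and
\begin{equation}\label{eq:super}
\E\bigl[e^{(F^x_{n-1}-F^x_n)/b_n}\mid\F_{n-1}\bigr]\le1 .
\end{equation}

We claim that $F_0^x\ge1-3\delta$ after this modification. Since $\sum(f\wedge M)\ge(\sum f)\wedge M$, backward induction shows that the modified $F_n^x$ dominates the solution of \eqref{eq:rec} with terminal value $s_x\Phi^x\wedge M$. We estimate that solution by \eqref{eq:gibbs}.

Given $\Q$, let $\gamma=\Q(s_x\Phi^x>M)$, and let $\Q'$ be $\Q$ conditioned on the complementary event. The entropy of a Bernoulli variable of mean $\gamma$ is at most $2\sqrt\gamma$. Hence $h_n(\Q)\ge(1-\gamma)h_n(\Q')-2\sqrt\gamma$. The expression minimized in \eqref{eq:gibbs} is thus at least
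\[
(1-\gamma)(1-2\delta)+M\gamma-2b_1\sqrt\gamma\ge1-3\delta ,
\]
by \eqref{eq:adm}. This proves the claim.

\smallskip\noindent\emph{Step 2. The levels $n\le n^*-2$.}
Apply Lemma~\ref{lem:rank} with $\phi=1-e^{-f^x_{n+1}/b_{n+1}}$, and call the resulting quantities $a^x$ and $\alpha^x$. Then
\[
f_n^x=M\wedge\bigl(-b_{n+1}\log(1-a^x)\bigr),\qquad\alpha^x\le\lambda_n^\eta,\qquad\kappa_{n+1}(x)\ge\lambda_{n+1}^{-\eta}.
\]
Refine $\mathcal A_n$ so that $\alpha^x$ varies by at most $\lambda_n^{-\delta/3}$ on each set. This gives a partition $\mathcal B_n$ of the group into at most $\lambda_n^{1+3\delta}$ sets.

For $x,y$ in the same set, Lemmas~\ref{lem:partition} and~\ref{lem:rank} give $\sum_eq_n(e)|a^x(e)-a^y(e)|\le\lambda_n^{-\delta/4}$. The map from $a^x$ to $f_n^x$ has Lipschitz constant at most $b_{n+1}e^{M/b_{n+1}}$. By \eqref{eq:adm}, $\E|F_n^x-F_n^y|\le\lambda_n^{-\delta/5}$. Therefore
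\begin{equation}\label{eq:exc1}
\PP\bigl(|F_n^x-F_n^y|>\lambda_n^{-\delta/10}\bigr)\le\lambda_n^{-\delta/10}.
\end{equation}

\smallskip\noindent\emph{Step 3. The level $n=n^*$.}
Let $x,y$ lie in the same set of $\mathcal A_n$. Decomposing at the first $n$-point gives
\[
G(x,x)-G(y,x)\le\kappa_n(x)+2\|R_n(x)-R_n(y)\| .
\]
Adding the symmetric inequality and using \eqref{eq:close}, we get $d(x,y)\le3\lambda_n^{-\eta}$.

In the concatenated chain, let $Z(t)$ be the local time collected at $x$ between the first visit to $y$ and the moment when the local time at $y$ reaches $t$. This is a compound Poisson process of rate $1/d(x,y)$, with exponential jumps of mean $d(x,y)$. The exponential martingale with parameter $\delta/(2d(x,y))$ gives
\[
\PP\bigl(Z(t')<(1-\delta)t'\text{ for some }t'\ge t\bigr)\le e^{-\delta^2t/(4d(x,y))}.
\]
Take $t=\lambda_n^{-\eta/2}$, sum over $x$, and use \eqref{eq:block} and \eqref{eq:large}. For each $y$ we obtain
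\begin{equation}\label{eq:exc2}
\PP\bigl(L^x<(1-\delta)L^y\text{ for some $x$ in the same set as }y\bigr)\le2\lambda_n^{-\eta/2}.
\end{equation}

\smallskip\noindent\emph{Step 4. Chains.}
In each set of $\mathcal A_{n^*}$ that meets the group, fix a point of the group with the largest level $\ell_y$. Fix also one point in each set of $\mathcal B_n$. Given $x$, let $y$ be the fixed point in its set of $\mathcal A_{n^*}$. Put $x_n=y$ for $n\ge n^*-1$. For $n\le n^*-2$, let $x_n$ be the fixed point in the set of $\mathcal B_n$ containing $x_{n+1}$. The point $x_n$ takes at most $\lambda_n^{1+4\delta}\wedge N$ values, and it determines $x_1,\ldots,x_{n-1}$.

Call a block \emph{exceptional} for $x$ if it lies in the event \eqref{eq:exc2} for $y$, or in one of the events \eqref{eq:exc1} for the pairs $(x_n,x_{n+1})$. As $x$ varies, there are at most $\lambda_n^2$ such events at level $n$. Each has probability at most $\lambda_n^{-\delta/200}/K'$. It therefore occurs in $\lceil800/\delta\rceil$ or more of the $K'$ blocks with probability at most $\lambda_n^{-4}$. Outside an event of probability $J\lambda_1^{-2}$, every $x$ thus has at most $k:=J\lceil800/\delta\rceil\le\delta^4K$ exceptional blocks.

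Put
\[
\Lambda_n:=\sum_{j\le n}(F_{j-1}^{x_j}-F_j^{x_j})/b_j .
\]
By \eqref{eq:super}, $\E e^{\Lambda_n}\le1$. There are at most $\lambda_1$ sets $S\subset\{1,\ldots,K'\}$ which omit at most $k$ indices. By Markov's inequality, outside an event of probability $(J+1)\lambda_1^{-2}$, we have for all such $S$, all $n$ and all $x_n$,
\begin{equation}\label{eq:tests}
\sum_{i\in S}\Lambda_n(\omega_i)\le(1+4\delta)\log(\lambda_n\wedge N)+3\log\lambda_1\le(1+4\delta)K\beta_n .
\end{equation}

Suppose that neither of these two events occurs and that $\sum_{i\le K'}L^x(\omega_i)\le\ell_x$. Let $S$ index the blocks which are not exceptional for $x$. Since $\ell_x\le\ell_y$,
\[
\sum_{i\in S}F^y_{J+1}(\omega_i)\le s_yK/(1-\delta).
\]
On each of these blocks, summation by parts gives
\[
F_{J+1}^y+\sum_n(b_n-b_{n+1})\Lambda_n
=F_0^{x_1}+\sum_{n\le J}(F_n^{x_{n+1}}-F_n^{x_n})\ge1-4\delta .
\]
Sum over $S$, and use \eqref{eq:tests} and the bound on the cost of $(b,s_y)$. We obtain $(1-4\delta)(K'-k)\le(1+4\delta)^2K$, which is false. Summing the probabilities of the two events over all groups completes the proof.
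\end{proof}

\begin{theorem}\label{thm:upper}
We have $v\le(1+C\delta)\max(\mathcal M_\delta,K_0)$.
\end{theorem}

\begin{proof}
Let $K>\max(\mathcal M_\delta,K_0)$, and choose $\mu$ with $I_{\mu,\delta}(x)<K$ for all $x$. For non-empty $U\subset V$, put $\nu=\frac13(\mu+\mathrm{Unif}(U)+\mathbf 1_o)$.

We claim that $\Psi\ge1-2\delta$ everywhere. Given $\lambda\ge1$, let $n$ be the first index with $\lambda_n\ge3\lambda$, or $n=J+1$ if there is no such $n\le J$. Then
\[
\F(\lambda\mu)\subset\F_n,\qquad
\beta_n\le(1+2\delta)\bigl(\delta+K^{-1}\log(\lambda\wedge N)\bigr).
\]
A law showing that $\Psi(x)<1-2\delta$ would therefore satisfy \eqref{eq:I}. This contradicts the choice of $\mu$.

Proposition~\ref{prop:upper} thus applies to all of $V^*$, and $|U\setminus V^*|\le0.3|U|$. Start with $U=V$ and repeat with $U\setminus V^*$. After at most $1+\log N$ steps the set is empty. Hence $\PP(\mathcal N>K')\le(1+\log N)/\lambda_1\le\delta$, and Lemma~\ref{lem:conc} finishes the proof.
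\end{proof}

\section{The lower bound and the proof of Theorem~\ref{m-1}}\label{4}

In this section the recursion is not truncated. We begin with an elementary estimate.

\begin{lemma}\label{lem:trim}
Let $\xi_i\ge0$ be independent, with $\sum_i\E\xi_i\le m$, and let $0<\theta\le1$. Let $k$ be the least number of terms whose deletion leaves a sum at most $(1+\theta)m$. Then $\E k\le C\theta^{-2}$.
\end{lemma}

\begin{proof}
Let $j\ge1$ be an integer. The number of terms exceeding $m/j$ has mean at most $j$, so it exceeds $6j$ with probability at most $2^{-6j}$. By Chernoff's bound, the other terms have sum greater than $(1+\theta)m$ with probability at most $e^{-\theta^2j/3}$. Thus $\PP(k>6j)\le2e^{-\theta^2j/3}$, and we sum over $j$.
\end{proof}

\begin{proposition}\label{prop:lower}
If $\nu\{x:\Psi(x)\le1+10\delta\}\ge1/4$, then $v\ge(1-10\sqrt\delta)K$.
\end{proposition}

\begin{proof}
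By Lemma~\ref{lem:partition}, there is a set $W\subset V^*$ with $\nu(W)\ge1/(10J)$ on which $\Psi\le1+10\delta$ and $n^*$ is constant. For each $x\in W$, take the parameters from Lemma~\ref{lem:dual}. They may depend on $x$. The law $\Q_x$ satisfies
\[
h_n(\Q_x)\le(1+13\delta)\beta_n,\qquad\E_{\Q_x}\Phi^x\le1+13\delta,\qquad F_0^x\le2 .
\]

Under $\Q_x$ the sequence $(F_n^x)$ is a non-negative supermartingale. Indeed, its conditional mean decrease at step $n$ is $b_n$ times a conditional relative entropy. Hence $\Q_x(\max_nF_n^x>M)\le2/M$. Also, summation by parts and \eqref{eq:adm} give
\begin{equation}\label{eq:density}
F_0^x,\ldots,F_{n-1}^x\le M\quad\Longrightarrow\quad\rho_n^x\le e^{M/b_n}\le\lambda_n^{\delta^2}.
\end{equation}

\smallskip\noindent\emph{Step 1. The local time is almost known at level $n^*$.}
Put $t=\lambda_{n^*}^{-\eta/2}$ and
\[
\widehat L^x:=\E[L^x\mid\F_{n^*}],\qquad\bar L^x:=\widehat L^x\mathbf 1_{\{\widehat L^x\ge t\}} .
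\]
Given $\F_{n^*}$, the variable $L^x$ is a sum of independent terms. Each is either zero or exponential with mean $\kappa=\kappa_{n^*}(x)\le t^2$. Its conditional Laplace transform is therefore at most $\exp(\theta\widehat L^x/(1-\theta\kappa))$ for $\theta<1/\kappa$. Taking $\theta=\pm\delta/(4\kappa)$ gives
\begin{equation}\label{eq:Lbar}
\PP\bigl(\widehat L^x\ge t,\ |L^x-\widehat L^x|>\delta\widehat L^x\bigr)\le2e^{-\delta^2/(8t)}.
\end{equation}
By \eqref{eq:block} and Markov's inequality,
\[
\PP(\widehat L^x<t,\ L^x>0)\le\PP(0<L^x\le\sqrt t)+\PP(\widehat L^x<t,\ L^x>\sqrt t)\le2\sqrt t .
\]
Consequently,
\begin{equation}\label{eq:Lup}
\PP\bigl(L^x>(1+\delta)\bar L^x\bigr)\le3\lambda_{n^*}^{-\eta/4}.
\end{equation}

Call a block \emph{good} if $F_n^x\le M$ for all $n\le J$ and $L^x\ge(1-\delta)\bar L^x$. By \eqref{eq:density} with $n=J+1$, \eqref{eq:Lbar} and \eqref{eq:large}, a block is good with $\Q_x$-probability at least $1-3/M$.

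\smallskip\noindent\emph{Step 2. The first moment.}
Put
\[
K_1=\lfloor(1-30\delta)K\rfloor,\qquad k=\lceil8\delta^5K\rceil,\qquad K_2=K_1-k .
\]
Take $K_1$ independent blocks of law $\Q_x$. The variables $\xi_n:=(\log\rho_n^x+1/\delta)_+$ have means at most $h_n(\Q_x)+1/\delta+\delta$, because $\Q_x(\rho_n^x<e^{-u})\le e^{-u}$.

Apply Lemma~\ref{lem:trim}, with $\theta=\delta^2$, to each $\xi_n$ and to $L^x$. Delete the blocks selected by the lemma and those which are not good. The mean number deleted is at most
\[
C(J+1)\delta^{-4}+3K/M\le4\delta^5K .
\]
With probability at least $1/2$, we are thus left with at least $K_2$ blocks. Any $K_2$ of them satisfy $\sum L^x\le(1-10\delta)\ell_x$ and, for all $n\le n^*$,
\begin{align*}
\sum\log\rho_n^x
&\le(1+\delta^2)K_1\bigl((1+13\delta)\beta_n+1/\delta+\delta\bigr)-K_2/\delta\\
&\le(1-10\delta)\log\lambda_n+5\delta K .
\end{align*}

From now on we work with $K_2$ blocks and the corresponding product $\sigma$-fields. Put $D_n^x:=\prod_i\rho_n^x(\omega_i)$. Let $\mathcal E_x\in\F_{n^*}$ be the event that
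\begin{equation}\label{eq:event}
\max_iF_n^x(\omega_i)\le M,\qquad D_n^x\le\lambda_n^{1-10\delta}e^{5\delta K}\qquad(1\le n\le n^*),
\end{equation}
and that $\sum_i\bar L^x(\omega_i)\le\ell_x/(1+\delta)$. By exchangeability,
\[
\E[D^x_{n^*};\mathcal E_x]=\Q_x^{\otimes K_2}(\mathcal E_x)\ge\frac12\binom{K_1}k^{-1}\ge e^{-\delta^4K}=\lambda_1^{-\delta^2}.
\]

Let $\mathcal E_x'$ be the intersection of $\mathcal E_x$ with $\{\sum_iL^x(\omega_i)\le\ell_x\}$. By \eqref{eq:density} and \eqref{eq:Lup}, replacing $\mathcal E_x$ by $\mathcal E'_x$ reduces the last expectation by at most $3K\lambda_{n^*}^{\delta^2-\eta/4}\le\lambda_1^{-\delta^2}/2$. Hence
\[
Y:=\sum_{x\in W}\nu(x)D^x_{n^*}\mathbf 1_{\mathcal E'_x}
\]
satisfies $\E Y\ge e^{-\delta^4K}/(20J)$. Moreover, $Y>0$ implies $\mathcal N>K_2$.

\smallskip\noindent\emph{Step 3. The second moment.}
Fix $1\le n<n^*$. For the $j$th $n$-segment of a block, let $g_j^x$ be the product of $e^{-f^x_{n+1}/b_{n+1}}$ over the $(n+1)$-segments that it contains. Then
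\[
\frac{\rho_{n+1}^x}{\rho_n^x}=\prod_j\frac{g_j^x}{\E[g_j^x\mid\F_n]} .
\]
Define
\[
O_n^{xy}:=\sum_j\E\bigl[(1-g_j^x)(1-g_j^y)\mid\F_n\bigr].
\]

Let $L_j^y$ be the local time of the $j$th segment at $y$, and put $A_j:=\sum_y\nu(y)L_j^y$. Given the past, $A_j$ is exponential with mean $1/\lambda_n$. By \eqref{eq:marks} and \eqref{eq:kappa}, for $y\in W$,
\[
1-g_j^y\le\frac{\E[L_j^y\mid\F_{n+1}]}{\kappa_{n+1}(y)}\le\lambda_n^{\eta+\delta}\,\E[L_j^y\mid\F_{n+1}].
\]
Also $\E\sum_j(1-g_j^x)\le1/\kappa_n(x)\le\lambda_n^\eta$. Split according to whether $A_j\le\lambda_n^{-1}\log\lambda_n$, and apply Wald's identity to the larger values. This gives
\begin{equation}\label{eq:overlap}
\begin{aligned}
\sum_{y\in W}\nu(y)\E O_n^{xy}
&\le\lambda_n^{\eta+\delta}\,\E\sum_j(1-g_j^x)A_j\\
&\le\lambda_n^{\eta+\delta}\,\frac{\lambda_n^\eta\log\lambda_n+1+\log\lambda_n}{\lambda_n}\le\lambda_n^{2\delta-1}.
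\end{aligned}
\end{equation}

Let $\mathcal C_n^{xy}\in\F_n$ be the event that $\sum_iO_n^{xy}(\omega_i)>\lambda_n^{-\delta}$. Suppose that it fails and that $F_n^x,F_n^y\le M$ on every block. By \eqref{eq:adm}, all the conditional means of $g_j^x$ and $g_j^y$ are then at least $\lambda_{n+1}^{-\delta^2}$. Their conditional covariance is at most $\E[(1-g_j^x)(1-g_j^y)\mid\F_n]$. The segments are conditionally independent, so
\[
\E\Bigl[\frac{D_{n+1}^xD_{n+1}^y}{D_n^xD_n^y}\Bigm|\F_n\Bigr]\le\exp\bigl(\lambda_{n+1}^{2\delta^2}\lambda_n^{-\delta}\bigr)\le e .
\]

Decompose $\E[D^x_{n^*}D^y_{n^*};\mathcal E_x\cap\mathcal E_y]$ according to the last $n$ for which $\mathcal C_n^{xy}$ occurs, with $n=0$ if there is none. Integrate out the levels above $n+1$ by the last inequality, and bound $D^y_{n+1}$ by \eqref{eq:event}. The term $n=0$ is at most $e^{J+5\delta K}\lambda_1$. For $n\ge1$, the term is at most
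\[
e^{J+5\delta K}\lambda_n^{1-9\delta}\,
\E\Bigl[D_n^x;\ \mathcal C_n^{xy},\ \max_{i}\max_{j\le n}F^x_j(\omega_i)\le M\Bigr].
\]
By Markov's inequality, \eqref{eq:density} and \eqref{eq:overlap}, the sum of the last expectation against $\nu(y)$ is at most
\[
\lambda_n^\delta\cdot K\cdot\lambda_n^{\delta^2}\cdot\lambda_n^{2\delta-1}\le\lambda_n^{4\delta-1}.
\]
Therefore $\E Y^2\le e^{J+5\delta K}(\lambda_1+J)\le e^{6\delta K}$.

The Cauchy--Schwarz inequality now gives $\PP(\mathcal N>K_2)\ge e^{-7\delta K}$. By Lemma~\ref{lem:conc} with $\theta=\sqrt\delta$,
\[
v\ge(1-2\sqrt\delta)K_2-7\sqrt\delta K\ge(1-10\sqrt\delta)K. \qedhere
\]
\end{proof}

It remains to combine the measures $\nu_U$ into a single measure.

\begin{lemma}\label{lem:halve}
Let $K\ge K_0$, and let $V=U_1\supset\cdots\supset U_{k+1}=\varnothing$ with $|U_{j+1}|<|U_j|/2$. If $I_{\nu_{U_j},\delta}\le K$ on $U_j\setminus U_{j+1}$ for every $j$, then $\mathcal M_{\delta/2}\le K$.
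\end{lemma}

\begin{proof}
We have $k\le1+\log_2N$, so $\log k\le\delta K/2$. Put $\mu=k^{-1}\sum_j\nu_{U_j}$. Then $\F(\lambda\nu_{U_j})\subset\F(k\lambda\mu)$. A law satisfying \eqref{eq:I} for $(\mu,\delta/2)$ and a number larger than $K$ therefore satisfies \eqref{eq:I} for each $(\nu_{U_j},\delta)$ and the same number. Every $x$ lies in some $U_j\setminus U_{j+1}$, so no such law exists.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{m-1}]
If $K_0\le K<\mathcal S_\delta$, then \eqref{eq:IPsi} shows that Proposition~\ref{prop:lower} applies to some $\nu_U$. Hence
\[
\mathcal S_\delta\le\max\bigl(K_0,(1+C\sqrt\delta)v\bigr).
\]
If $K>\max(\mathcal S_\delta,K_0)$, the sets $U_{j+1}:=\{x\in U_j:I_{\nu_{U_j},\delta}(x)>K\}$ satisfy the assumptions of Lemma~\ref{lem:halve}. Hence
\[
\mathcal M_{\delta/2}\le\max(\mathcal S_\delta,K_0).
\]
Combine these two inequalities and Theorem~\ref{thm:upper}, used with the parameters $\delta/2$, $\delta$ and $2\delta$. Since $|\E_z\tau_\ell-v|\le3$, we obtain \eqref{eq:main} for both functionals.
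\end{proof}

\section{An example for the additive term}\label{5}

\begin{proposition}\label{prop:example}
Let $\ell=0$ and $\delta>0$. There are chains with arbitrarily large $N$ such that $\tc\le C\thit$ and $\mathcal M_\delta\ge c\log\log N$.
\end{proposition}

\begin{proof}
Put $N_n=2^{2^n}$ and fix a large integer $k$. Take the directed cycle on $\{0,1,\ldots,N_k\}$, with steps of rate $1$ and with $o=0$. For each $n$ with $k/2<n\le k$, divide $\{1,\ldots,N_k\}$ into $N_n$ equal intervals. Add a jump of rate $N_n^{-2}$ over each of them, from its predecessor to its successor.

The total rate of the added jumps is at most $1/k$, so most laps use none of them. Before the change of time unit, $\tc$ and $\thit$ are therefore both of order $N$, and $\pi(z)$ is of order $1/N$. After the change of unit, the mean local time of one visit and the mean number of laps in a block are of order $1$.

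Given $\mu$, choose nested intervals $A_n$ of the successive levels with $\mu(A_n)\le1/N_n$. Let $x$ be their common point. Under $\Q_n$, let the chain use only the steps of the cycle, except that at the predecessor of $A_n$ it jumps over $A_n$, with the rate of an ordinary step. Then $\Q_n$ avoids $x$, and $h(\Q_n)\le C2^n$.

On $\F(\lambda\mu)$, the law $\Q_n$ agrees with the law which uses only the steps of the cycle and has no observed points in $A_n$. The latter has relative entropy at most $C(\lambda/N_n+1/k)$. Thus
\[
h(\Q_n;\lambda\mu)\le C\min(2^n,\lambda/N_n)+C/k .
\]
Let $\Q$ be the average of the laws $\Q_n$. By convexity,
\[
h(\Q;\lambda\mu)\le C(1+\log\lambda)/k,\qquad h(\Q)\le C(\log N)/k .
\]
For $k\ge C/\delta$ this gives $I_{\mu,\delta}(x)\ge ck$, and $k$ is of order $\log\log N$.
\end{proof}

\section{The finite recursion and the proof of Theorem~\ref{m-2}}\label{6}

\begin{proof}[Proof of Theorem~\ref{m-2}]
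Hitting times, and hence the unit of time, are found by solving linear systems. Put $\ell^*=\max_x\ell_x$. By \eqref{eq:block}, $\E e^{-\delta L^x}\le1-\delta+2\delta^2$. Wald's identity and a union bound give
\[
\ell^*\le v\le(1+C\delta)\ell^*+C\delta^{-1}\log N .
\]
If $\ell^*\ge\delta^{-2}\log N$ or $\delta^{-2}\ge\log N$, we may therefore output $\ell^*$. Assume from now on that neither holds. Then $v$ and $K_0$ are bounded by a fixed power of $\log N$, and so are all the values of $K$ used below.

Given $K$, $U$ and $x\in U$, take $\nu=\nu_U$. Let $\widetilde\Psi(x)$ be the maximum of $F_0^x$ over the admissible parameters which are integer powers of $1+\delta$. By Lemma~\ref{lem:dual} and the remark after it,
\[
\Psi(x)\le\widetilde\Psi(x)\le(1+4\delta)\Psi(x).
\]
By \eqref{eq:grid} and $\delta^{-1}\le\sqrt{\log N}$, there are $N^{o(1)}$ choices of parameters. Each value of $F_0^x$ is obtained from \eqref{eq:last}--\eqref{eq:first} with $J$ matrix inversions.

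Polynomial precision is sufficient. The entries of the kernels $R_n$ on $\operatorname{supp}\nu$ are at least $2^{-B}$, with $B$ polynomial in the input length. Given its type, an $n$-segment thus contains on average at most $2^{CB}$ segments of the next level. An absolute error $\xi$ in the numbers $e^{-f_n^x/b_{n+1}}\in[0,1]$ therefore causes an error at most $2^{CB}\xi^{b_{n+1}/b_n}$ at the next step. The product of these exponents is $b_{J+1}/b_1$. Both this product and $b_1$ are at least a fixed negative power of $\log N$.

We can consequently compute a set $U'\subset U$ which contains every point with $\widetilde\Psi\le1+5\delta$ and no point with $\widetilde\Psi\ge1+6\delta$. Then $\Psi\le1+6\delta$ on $U'$. On $U\setminus U'$ we have $\Psi>1$, and hence $I_{\nu_U,\delta}\le K$ by \eqref{eq:IPsi}.

Start with $U=V$ and repeatedly replace $U$ by $U'$. \emph{Reject} $K$ if at some step $|U'|\ge|U|/2$, and \emph{accept} $K$ if the empty set is reached first. If $K$ is rejected, Proposition~\ref{prop:lower} gives $v\ge(1-10\sqrt\delta)K$. If $K$ is accepted, Lemma~\ref{lem:halve} and Theorem~\ref{thm:upper} give $v\le(1+C\delta)K+CK_0$.

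Output the first accepted integer $K\ge K_0$. It is at most $K_0+2v+1$. Either it is the first integer tried, or its predecessor was rejected. In both cases \eqref{eq:main} holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Run the algorithm with $\ell=0$ and a small fixed $\delta$. Under the hypothesis, its output $\Gamma_0$ is within a factor $2$ of $\tc$. Run it again with a rational $\delta$ of order $(\log\log N/\Gamma_0)^{2/25}$. Both error terms in \eqref{eq:main} are then at most $C\tc(\log\log N/\tc)^{1/25}$. Returning to the original unit of time proves the corollary.
\end{proof}

\end{document}
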